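# The Limiting Minimax Error of *k*-Partite Ranking over Exponentially Large Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best error guarantee that a $k$-partite ranking algorithm can derive from the size, or the rank-shatter coefficient, of a function class, in the limit where the sample size $M$ grows and the logarithm of this quantity is $\beta M$. The number of ratings, their positive probabilities and the cost exponent are fixed, and the algorithm may return any ranking function. Our lower and upper bounds coincide for every $\beta>0$. When a mis-ranking costs the difference of the ratings, we find the optimal coefficient of $\sqrt\beta$ in the excess error as $\beta\to0$. Relative to the finite-class bound of Rajaram and Agarwal, it divides the sample size by $3$ for two ratings, and by $501/209$ for five equally likely ratings. When the class contains a perfect ranking function, the optimal error as $\beta\to0$ is asymptotic to an explicit positive multiple of $\beta$ for $k\ge3$, but of $\beta/\ln(1/\beta)$ for $k=2$. Algorithms that must return a member of the class attain neither.

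## 1 Introduction

Noor selects films for a festival. She has given between one and five stars to each of $M$ films, and she owns a large catalogue of scoring rules, one of which orders films roughly as she would. She could sort the remaining submissions by the rule that agrees best with her ratings. But only the final list matters to her, and she is free to combine the rules however she likes. How good a list can she be promised?

This is the $k$-partite ranking problem of Rajaram and Agarwal [13]. A sample $S$ of $M$ examples is drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,k\}$ and rating $l$ has probability $\rho_l$. Ranking an instance of rating $l$ above one of rating $m>l$ costs $(m-l)^\alpha$. The expected cost of $f:\mathcal X\to\mathbb R$ on a pair with distinct ratings is its error $R(f)$. The bounds of [13] involve the quantities

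$$\gamma=\sum_{l<m}\rho_l\rho_m,\qquad C_l=\frac1\gamma\sum_{m\ne l}|m-l|^\alpha\rho_m,\qquad \Sigma=\sum_l\rho_lC_l^2 .$$

Suppose that $\ln|\mathcal F|=\beta M$ and $M\to\infty$. The empirical class probabilities converge to $\boldsymbol\rho$, so Theorem 1 of [13] shows that a minimizer $f_S$ of the empirical error over $\mathcal F$ satisfies

$$\mathbf E\,R(f_S)\le\inf_{f\in\mathcal F}R(f)+\sqrt{\beta\Sigma/2}+o(1).\tag1$$

If $\beta M$ is instead the logarithm of a rank-shatter coefficient, their Theorem 2 gives $\sqrt{8\beta\Sigma}$. Any sharpening of those deviation bounds would sharpen (1) in the same way.

What is the smallest function of $\beta$ that any algorithm could put in place of the square root? We show that, for both measures of complexity, it is

$$\Phi_1(\beta)=\sup\{R^*(Z)-R(U):\ I(U;Y\mid Z)\le\beta\}.$$

Here $Y$ is a rating, $U$ is a score, and $R^*(Z)$ is the least error of a ranking based on a feature $Z$. One may think of $U$ as the best rule in the catalogue and of $Z$ as what can be learned. A companion function $\Phi_\infty$ covers the case in which the best rule is perfect.

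Evaluating these functions reveals a difference between two ratings and three. With two ratings, an instance of uncertain rating can be placed between the classes, where it conflicts with no instance whose rating is known. With three, there is no such place. As $\beta\to0$, we find that $\Phi_\infty(\beta)$ has order $\beta/\ln(1/\beta)$ for $k=2$ and order $\beta$ for $k\ge3$. We compute the constants for all $\boldsymbol\rho$ and $\alpha$. For $\alpha=1$ we also compute the constant that replaces $\Sigma$ in (1) as $\beta\to0$. The optimal algorithm leaves $\mathcal F$, and our upper bound concerns its error, not uniform convergence over $\mathcal F$.

Earlier work on ranking includes deviation bounds [2, 13], a bipartite sample-size lower bound [3], and rates for empirical minimization obtained from $U$-processes [4, 5]. We know of none that identifies a limiting minimax error. Information bounds on learning curves appear in [8, 18], and inequalities between conditional entropy and classification criteria in [9, 19].

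Several of our tools are borrowed. The lower bound uses Wyner's soft-covering argument [17]. The algorithm first learns a forecast that serves for all decisions, as in omniprediction [6], for which sample bounds of optimal or nearly optimal order are known [10, 11]. It does so by defensive forecasting [16], in the minimax form used by Hart [7]. We analyze it by the forward and backward martingale method of Aden-Ali et al. [1].

Section 2 sets up the minimax problem and the functions $\Phi_a$. Section 3 proves the matching bounds, and Section 4 evaluates them.

## 2 *k*-Partite Minimax Error

Throughout, $k\ge2$, $\alpha\ge0$ and a probability vector $\boldsymbol\rho$ with positive entries are fixed. Entropy $H$ and mutual information $I$ are in nats, and $h$ is the binary entropy function. Put $w(l,m)=(m-l)^\alpha/\gamma$ for $l<m$ and $w(l,m)=0$ otherwise, and let $\bar w=w(1,k)$.

**Definition 1 (Ranking error).** *For a real random variable $U$ jointly distributed with a rating $Y$, let*

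$$R(U)=\mathbf E\Big[w(Y,Y')\big(\mathbf I_{\{U'<U\}}+\tfrac12\mathbf I_{\{U'=U\}}\big)\Big],$$

*where $(U',Y')$ is an independent copy of $(U,Y)$. For $Z$ with finitely many values, let $R^*(Z)=\min_gR(g(Z))$. For $(X,Y)\sim\mathcal D$, write $R(f)=R(f(X))$.*

Thus $R(f)$ is the quantity $R_\alpha(f;\boldsymbol\rho)$ of [13].

**Definition 2 (Minimax excess error).** *For $a\in[1,\infty]$, let*

$$\Delta_a(\mathcal F,M)=\inf_{\mathcal A}\sup_{\mathcal D}\Big\{\mathbf E\,R(f_S)-a\inf_{f\in\mathcal F}R(f)\Big\}.$$

*Here $\mathcal D$ ranges over distributions with class probabilities $\boldsymbol\rho$, and $\mathcal A$ over randomized algorithms that map $M$ examples to a function $f_S:\mathcal X\to\mathbb R$.*

We set $\infty\cdot0=0$, so that $\Delta_\infty$ is the minimax error over distributions with $\inf_{\mathcal F}R=0$. Instance spaces are standard Borel. Functions in $\mathcal F$ are measurable, and the set of orderings that $\mathcal F$ induces on a tuple is assumed to depend measurably on the tuple, as it does for countable $\mathcal F$.

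**Definition 3 (Rank-shatter coefficient [13]).** *Take $k$ sequences of instances, with repetitions allowed, the $l$th of length $\lceil2M\rho_l\rceil$. For $f\in\mathcal F$, record $\operatorname{sgn}(f(x)-f(x'))$ for all entries $x,x'$ of different sequences. Let $r_M(\mathcal F)$ be the maximum, over such sequences, of the number of distinct records.*

Clearly $r_M(\mathcal F)\le|\mathcal F|$. In [13] a record is an unordered set of $\binom k2$ matrices, which changes the count by a factor bounded in terms of $k$.

**Definition 4 (Information profile).** *For $a\in[1,\infty]$ and $\beta>0$, let*

$$\Phi_a(\beta)=\sup\{R^*(Z)-aR(U):\ I(U;Y\mid Z)\le\beta\},$$

*where $(Z,U,Y)$ ranges over triples with finitely many values and $Y\sim\boldsymbol\rho$.*

The choice $Z=U=Y$ shows that $\Phi_a\ge0$. We need three further facts.

**Lemma 1.** *Let $Z$ and $U$ take finitely many values.*

*(i) If a score $V$ is conditionally independent of $Y$ given $Z$, then $R(V)\ge R^*(Z)$.*

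*(ii) $H(Y\mid U)\to0$ as $R(U)\to0$, uniformly in the law of $(U,Y)$. Moreover,*

$$\Phi_\infty(\beta)=\sup\{R^*(Z):H(Y\mid Z)\le\beta\}.\tag2$$

*(iii) $\Phi_a$ is continuous on $(0,\infty)$.*

*Proof.* (i) Draw the values $g(z)$ independently from the laws of $V$ given $Z=z$. Then $\mathbf E_gR(g(Z))=R(V)$. Indeed, pairs with $Z\ne Z'$ have the same law of scores in both expressions, and pairs with $Z=Z'$ are charged half their cost on average in both.

(ii) Let $s=\sqrt{2\gamma R(U)}$ and $j<k$. Let $\tau_j$ be the largest value of $U$ with $\mathbf P(Y\le j,U\ge\tau_j)>s$, or $-\infty$ if there is none. Then $\mathbf P(Y\le j,U>\tau_j)\le s$. Also

$$\mathbf P(Y\le j,U\ge\tau_j)\,\mathbf P(Y>j,U\le\tau_j)\le2\gamma R(U)=s^2,$$

so $\mathbf P(Y>j,U\le\tau_j)\le s$. Hence $1+\sum_j\mathbf I_{\{U>\tau_j\}}$ differs from $Y$ with probability at most $2ks$, and Fano's inequality gives the first claim. In particular, $R(U)=0$ implies $I(U;Y\mid Z)=H(Y\mid Z)$. Since $U=Y$ has zero error, (2) follows.

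(iii) Toss an independent coin, and let $\tilde Z$ be $(Z,U)$ with probability $\theta$ and $(Z,\star)$ otherwise. Then $I(U;Y\mid\tilde Z)=(1-\theta)I(U;Y\mid Z)$ and $R^*(\tilde Z)\ge(1-\theta)^2R^*(Z)$. Therefore

$$\Phi_a(\beta)-2\theta\bar w\le\Phi_a((1-\theta)\beta)\le\Phi_a(\beta).\qquad\square$$

## 3 Matching Bounds

We begin with the lower bound, which already holds for a finite class of linear ranking functions. Given $\beta$, put $N=\lfloor e^{\beta M}\rfloor$. Let $\mathcal C_M$ consist of the functions $f_j(x_0,\dots,x_N)=x_j$ on $\mathbb R^{N+1}$, for $1\le j\le N$.

**Theorem 1.** *For all $\beta>0$ and $a\in[1,\infty]$,*

$$\liminf_{M\to\infty}\Delta_a(\mathcal C_M,M)\ge\Phi_a(\beta).$$

*Proof.* Fix a triple $(Z,U,Y)$ with law $p$ and $I(U;Y\mid Z)<\beta'<\beta$. If $a=\infty$, require $R(U)=0$. Encode $Z$ as a real number and let $X=(Z,U_1,\dots,U_N)$, where, given $Z$, the $U_j$ are independent with law $p(u\mid Z)$.

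Under $\mathcal D_j$, draw the rating from $p(y\mid Z,U_j)$. Under $\mathcal D_0$, draw it from $p(y\mid Z)$. All these distributions have class probabilities $\boldsymbol\rho$. Under $\mathcal D_j$ the function $f_j$ has error $R(U)$. Under $\mathcal D_0$ every function has error at least $R^*(Z)$, by Lemma 1(i).

Let $n=M+2$. The density of $\mathcal D_j^n$ with respect to $\mathcal D_0^n$ is

$$L_j=\prod_{i=1}^n\frac{p(Y_i\mid Z_i,U_{ij})}{p(Y_i\mid Z_i)}.$$

Under $\mathcal D_0^n$, given all the $(Z_i,Y_i)$, the $L_j$ are independent and identically distributed with mean one. Put $\Lambda=e^{\beta'n}$. The conditional variance of $L_j\mathbf I_{\{L_j\le\Lambda\}}$ is at most $\Lambda$, so

$$\mathbf E_0\Big|\frac1N\sum_jL_j-1\Big|\le\sqrt{\Lambda/N}+2\,\mathcal D_1^n(L_1>\Lambda).$$

Both terms tend to zero, the second because $n^{-1}\ln L_1\to I(U;Y\mid Z)$ in probability under $\mathcal D_1^n$. Thus the total variation distance between $N^{-1}\sum_j\mathcal D_j^n$ and $\mathcal D_0^n$ tends to zero.

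For any algorithm, $\mathbf E\,R(f_S)$ is the expectation of a fixed $[0,\bar w]$-valued function of $M$ training examples and two test examples. Its average over $\mathcal D_1,\dots,\mathcal D_N$ is therefore at least $R^*(Z)-o(1)$, uniformly over algorithms. Take the supremum over triples and apply Lemma 1(iii). $\square$

The upper bound needs only control of the rank-shatter coefficient, and so it also applies to infinite classes.

**Theorem 2.** *Let $\beta>0$ and $a\in[1,\infty]$, and let $\mathcal F_M$ be classes with $\ln r_M(\mathcal F_M)\le\beta M+o(M)$. Then*

$$\limsup_{M\to\infty}\Delta_a(\mathcal F_M,M)\le\Phi_a(\beta).$$

*In particular, $\Delta_a(\mathcal C_M,M)\to\Phi_a(\beta)$.*

The proof rests on a forecasting lemma. Fix $\epsilon>0$. By compactness, there is a finite set $\mathcal Z$ of strictly positive probability vectors on $\mathcal Y$ such that every probability vector $p$ satisfies $p\le e^\epsilon z$, coordinatewise, for some $z\in\mathcal Z$. For a finite set $\mathcal U$, let $\mathcal W$ be the set of all maps $W:\mathcal Z\times\mathcal U\to\mathcal Z$, and put

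$$\ell_W(z,u,y)=\ln\frac{W(z,u)(y)}{z(y)}.$$

This is the gain in log-likelihood from revising a forecast $z$ after seeing $u$.

**Lemma 2.** *For every nonempty $\mathcal P\subseteq\mathcal U^t$ there is a randomized forecaster that chooses $z_i\in\mathcal Z$ knowing only $\mathcal P$ and $(z_j,y_j)_{j<i}$, such that for all $\mathbf y\in\mathcal Y^t$, $\mathbf u\in\mathcal P$ and $W\in\mathcal W$,*

$$\mathbf E\sum_{i=1}^t\ell_W(z_i,u_i,y_i)\le\ln(|\mathcal P||\mathcal W|)+\epsilon t.$$

*Proof.* Let $\Pi_i=\sum_{\mathbf u,W}\exp\sum_{j\le i}\ell_W(z_j,u_j,y_j)$. Then

$$\Pi_i/\Pi_{i-1}=\bar W(z_i)(y_i)/z_i(y_i),$$

where $\bar W(z)$ is an average of the vectors $W(z,u_i)$ with weights known before round $i$. If $y_i$ had a known law $p$, then choosing $z_i$ with $p\le e^\epsilon z_i$ would make the expected ratio at most $e^\epsilon$. By the minimax theorem for finite games, some law of $z_i$ achieves this for every $y_i$. Use that law. Then $\mathbf E\,\Pi_t\le|\mathcal P||\mathcal W|e^{\epsilon t}$. The sum in the statement is at most $\ln\Pi_t$, and Jensen's inequality completes the proof. $\square$

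*Proof of Theorem 2.* Fix $\epsilon>0$ and an integer $b\ge1$. Terms $o(1)$ refer to $M\to\infty$ and are uniform in $\mathcal D$. For the analysis, fix $f^\circ\in\mathcal F_M$ with $R(f^\circ)\le\inf_{\mathcal F_M}R+1/b$.

*Step 1: Quantizing the scores.* Set aside $b$ training instances $v_1,\dots,v_b$, and define

$$u_f(x)=\sum_{i=1}^b\operatorname{sgn}(f(x)-f(v_i))\in\mathcal U=\{-b,\dots,b\}.$$

This is a nondecreasing function of $f(x)$. It creates a new tie between two fresh instances only if they are adjacent when sorted by $f$ together with the $v_i$. By exchangeability, this has probability at most $2/(b+2)$. Hence

$$\mathbf E\,R(u_{f^\circ})\le R(f^\circ)+\bar w/b.\tag3$$

For large $M$, the functions $u_f$ have at most $r_M(\mathcal F_M)$ patterns on any $t\le M$ instances. To see this, distribute the instances among $k$ sequences, at most $\lceil M\rho_l\rceil$ in the $l$th. Append all the $v_i$ to each sequence, and pad to the lengths in Definition 3. The record of $f$ then determines its pattern.

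*Step 2: Forecasting.* Condition on the $v_i$. Call the remaining examples $(X_t,Y_t)$, for $t\le M-b$. Given an instance $x$, arrange $X_1,\dots,X_{t-1},x$ in uniformly random order, and let $\mathcal P$ be the set of patterns of the $u_f$ on this sequence. Run the forecaster of Lemma 2 until it reaches $x$, and let $K_t(\cdot\mid x)$ be the law of its forecast there. The kernel $K_t$ is symmetric in the first $t-1$ examples.

Let $\operatorname{avg}_t$ denote the average over the last $\lfloor\sqrt M\rfloor$ indices, and put $\bar K=\operatorname{avg}_tK_t$. For a fresh example $(X,Y)$, draw $Z\sim\bar K(\cdot\mid X)$ and set $U=u_{f^\circ}(X)$. Errors and information quantities of this triple are computed given $S$.

*Step 3: Bounding the information.* For $W\in\mathcal W$, let

$$\xi_t=\sum_zK_t(z\mid X_t)\,\ell_W(z,u_{f^\circ}(X_t),Y_t).$$

These variables are bounded by a constant depending only on $\mathcal Z$. Let $\mathcal G_t$ be generated by the multiset of the first $t$ examples and the sequence of later ones. These $\sigma$-fields decrease with $t$, and $\xi_t$ is $\mathcal G_{t-1}$-measurable.

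Given $\mathcal G_t$, example $t$ is a uniform member of the multiset. Its forecast has the same law as in a complete run on the randomly ordered multiset, since a forecast uses only earlier ratings. Lemma 2 therefore gives, for the indices being averaged,

$$\mathbf E[\xi_t\mid\mathcal G_t]\le\frac{\ln(r_M(\mathcal F_M)|\mathcal W|)}t+\epsilon\le\beta+\epsilon+o(1).$$

Let $\mathcal H_t$ be generated by the first $t$ examples. Then

$$\mathbf E[\ell_W(Z,U,Y)\mid S]=\operatorname{avg}_t\mathbf E[\xi_t\mid\mathcal H_{t-1}].$$

The sequences $\xi_t-\mathbf E[\xi_t\mid\mathcal H_{t-1}]$ and $\xi_t-\mathbf E[\xi_t\mid\mathcal G_t]$ are bounded martingale differences, forward and backward respectively. Their averages have variance $O(M^{-1/2})$. Since $\mathcal W$ is a fixed finite set, with probability $1-o(1)$ we have $\mathbf E[\ell_W\mid S]\le\beta+2\epsilon$ for all $W$ at once.

Now choose $W$ so that $e^\epsilon W(z,u)$ dominates the law of $Y$ given $(Z,U)=(z,u)$. The numerator of $\ell_W$ contributes at least $-H(Y\mid Z,U)-\epsilon$ to the expectation. By Gibbs' inequality, the denominator contributes at least $H(Y\mid Z)$. Thus, with probability $1-o(1)$,

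$$I(U;Y\mid Z)\le\beta+3\epsilon.\tag4$$

*Step 4: Producing a ranking function.* By the forward martingale argument, the estimate

$$\hat P(z,y)=\operatorname{avg}_tK_t(z\mid X_t)\mathbf I_{\{Y_t=y\}}$$

is within expected total variation $o(1)$ of the law of $(Z,Y)$ given $S$. Let $\hat g$ minimize $R(g(Z))$ under $\hat P$, with $w$ unchanged. Since $R$ is $2\bar w$-Lipschitz in total variation, $\mathbf E\,R(\hat g(Z))\le\mathbf E\,R^*(Z)+o(1)$.

It remains to turn the random score $\hat g(Z)$ into a function of $x$. Identify $\mathcal X$ with a Borel subset of $\mathbb R$. Divide it into cells, namely the points $v_i$ and the complementary open intervals. Draw one independent uniform variable for each cell, and use it to sample $\zeta(x)\sim\bar K(\cdot\mid x)$, by inverting the distribution function, for all $x$ in that cell. Return $f_S=\hat g\circ\zeta$.

Test instances in different cells receive independent forecasts. Identical instances are charged half their cost, as they are on average with independent forecasts. Distinct instances share a cell with probability at most $2/(b+2)$, as in Step 1. Therefore

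$$\mathbf E\,R(f_S)\le\mathbf E\,R^*(Z)+2\bar w/b+o(1).\tag5$$

*Step 5: Conclusion.* For $a<\infty$, (4) implies $R^*(Z)\le aR(U)+\Phi_a(\beta+3\epsilon)$, and (3) bounds $\mathbf E\,R(U)$.

For $a=\infty$ we have $\mathbf E\,R(U)=O(1/b)$. By Markov's inequality and Lemma 1(ii), $H(Y\mid U)\le\epsilon$ except with probability $O_\epsilon(1/b)$. Together with (4), this gives $H(Y\mid Z)\le\beta+4\epsilon$, and (2) applies.

In both cases, (5) yields

$$\limsup_{M\to\infty}\Delta_a(\mathcal F_M,M)\le\Phi_a(\beta+4\epsilon)+O_{a,\epsilon}(1/b).$$

Let $b\to\infty$ and then $\epsilon\to0$, using Lemma 1(iii). $\square$

## 4 Explicit Constants

We first evaluate the counterpart of (1) for costs equal to the difference of the ratings. This includes the bipartite case, where $\alpha$ plays no role. Write $\bar y=\mathbf EY$, and call a variable $V$ *admissible* if it is uniform on $[0,1]$ and $\mathbf E[Y\mid V]=\bar y$.

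**Theorem 3.** *Let $\alpha=1$, and let $\Sigma^*=\gamma^{-2}\sup\mathbf E[(Y-\bar y)^2V^2]$, the supremum being over admissible $V$. Then, as $\beta\to0$,*

$$\Phi_1(\beta)\sim\sqrt{\beta\Sigma^*/2}.$$

*Proof.* Any score can be replaced by its quantile $T$, with ties broken by independent noise. Then $T$ is uniform on $[0,1]$ and the error is unchanged. For bounded $A$ and an independent copy $(A',T')$ of $(A,T)$, symmetrization gives

$$\mathbf E\big[(A'-A)_+\mathbf I_{\{T'<T\}}\big]=\tfrac14\mathbf E|A-A'|-\operatorname{Cov}(A,T).\tag6$$

For $A=Y$ the left side is $\gamma R(T)$. This identity underlies the known optimality of ranking by the conditional mean [15].

*Lower bound.* Take an admissible $V$, and let $v=\mathbf E[(Y-\bar y)^2V^2]$. For small $\lambda>0$, draw a sign $\eta$ with $\mathbf E[\eta\mid Y,V]=\lambda(Y-\bar y)V$. Then $\eta$ is fair and independent of $V$. So $T=(1+\eta V)/2$ is uniform, and $\operatorname{Cov}(Y,T)=\lambda v/2$.

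Put $Z=\lceil nV\rceil$ and $U=\eta Z$. Since $\mathbf E[Y\mid Z]=\bar y$, (6) gives $\gamma R^*(Z)=\frac14\mathbf E|Y-Y'|$. As $n\to\infty$ we have $R(U)\to R(T)$, and hence $\gamma(R^*(Z)-R(U))\to\lambda v/2$. For every $n$,

$$I(U;Y\mid Z)\le\ln2-H(\eta\mid Y,V)=\lambda^2v/2+O(\lambda^4).$$

We may therefore take $\lambda\sim\sqrt{2\beta/v}$, which gives $\gamma\Phi_1(\beta)\ge(1-o(1))\sqrt{\beta v/2}$.

*Upper bound.* Put $\sigma^2=\gamma^2\Sigma^*/4>0$. Along any sequence $\beta\to0$, choose feasible triples with

$$R^*(Z)-R(U)\ge\max\{0,\Phi_1(\beta)-\beta\}.$$

Let $T$ be the quantile of $U$, and let $\mu=\mathbf E[Y\mid Z]$. By (6), $\gamma R(\mu)=\frac14\mathbf E|Y-Y'|-\frac14\mathbf E|\mu-\mu'|$. Using $R^*(Z)\le R(\mu)$ and (6) again,

$$\gamma(R^*(Z)-R(U))\le\mathbf E[(Y-\mu)T]-d,\qquad d=\mathbf E\big[(\mu'-\mu)_+\mathbf I_{\{T'<T\}}\big].\tag7$$

Let $Q$ be the law that keeps the marginals of $(Z,T)$ and $(Z,Y)$ but makes $T$ and $Y$ independent given $Z$. The relative entropy of the actual law from $Q$ is $I(T;Y\mid Z)\le\beta$.

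For $c:[1,k]\to[0,1]$, put $\xi=(Y-\mu)(T-c(\mu))$. Then $|\xi|\le k$, $\mathbf E_Q\xi=0$ and $\mathbf E\xi=\mathbf E[(Y-\mu)T]$. The variational inequality $\lambda\mathbf E\xi\le\beta+\ln\mathbf E_Qe^{\lambda\xi}$, with $\lambda=\sqrt{2\beta}/\sigma$, gives

$$\mathbf E[(Y-\mu)T]\le\sqrt{\beta/2}\,\big(\sigma+\mathbf E_Q\xi^2/\sigma\big)+O(\beta).\tag8$$

In particular $d\to0$, since the left side of (7) is nonnegative.

Pass to a subsequence along which the $Q$-laws of $(\mu,T,Y)$ converge weakly to some $Q_\infty$. Under $Q_\infty$, the variable $T$ is uniform, $Y\sim\boldsymbol\rho$, and $\mathbf E[Y\mid\mu,T]=\mu$. Also $d=0$, by lower semicontinuity. By (7) and (8), it suffices to show that $\inf_c\mathbf E_{Q_\infty}\xi^2\le\sigma^2$, the infimum being over continuous $c$. By approximation in $L^2$, we may use any Borel $c$.

Work under $Q_\infty$. Since $d=0$ and $T$ has no atoms, $\mu$ is almost surely a nondecreasing function of $T$. So, given $\mu$, the variable $T$ is uniform on an interval of some length $L(\mu)\in[0,1]$. Let $c(\mu)$ be its midpoint. Set $V=2|T-c(\mu)|/L(\mu)$ if $L(\mu)>0$, and let $V$ be an independent uniform variable otherwise.

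Then $V$ is uniform and independent of $\mu$, and $\mathbf E[Y\mid\mu,V]=\mu$. Hence $V$ is admissible, and

$$\mathbf E\xi^2\le\tfrac14\mathbf E[(Y-\mu)^2V^2]\le\tfrac14\mathbf E[(Y-\bar y)^2V^2]\le\sigma^2.\qquad\square$$

The supremum in Theorem 3 is attained by pairing low and high ratings from the mean outward, a coupling studied by Pinelis [12]. Realize $Y$ as its quantile function $G$ on $[0,1]$. The convex function $t\mapsto\int_0^t(G-\bar y)$ vanishes at both ends. Its sublevel sets, together with subintervals of its set of minimizers, give nested intervals $J_s$ of each length $s$ on which $G$ has mean $\bar y$. Thus $V^*(t)=\inf\{s:t\in J_s\}$ is admissible.

Let $y_-$ and $y_+$ be the essential minimum and maximum of $G$ on $J_s$. The function $(Y-y_-)(Y-y_+)$ is nonpositive on $J_s$ and nonnegative elsewhere, and it differs from $(Y-\bar y)^2$ by an affine function of $Y$. So $V^*$ minimizes $\mathbf E[(Y-\bar y)^2\mathbf I_{\{V\le s\}}]$ over admissible $V$, for every $s$. Integrating against $2s\,ds$ shows that $V^*$ is optimal.

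For $k=2$, admissibility means independence, so $\Sigma^*=1/(3\rho_1\rho_2)=\Sigma/3$. For five equally likely ratings, $(Y-3)^2$ equals $0$, $1$ and $4$ when $V^*$ lies in $(0,\frac15)$, $(\frac15,\frac35)$ and $(\frac35,1)$, respectively. This gives $\Sigma^*=209/30$, whereas $\Sigma=501/30$.

We turn to the case of a perfect ranking function, now for every $\alpha$.

**Theorem 4.** *Let $k\ge3$. Then $\Phi_\infty(\beta)\sim\kappa\beta$ as $\beta\to0$, where*

$$\kappa=\sup_{0<q<1}\frac1{\gamma\,h(q)}\sum_{m=2}^{k-1}\rho_m\min\{q(m-1)^\alpha,\ (1-q)(k-m)^\alpha\}.$$

*Proof.* We use (2). For the lower bound, fix $q$ and put $\theta=\beta/h(q)$. For small $\beta$, let $Z=\star$ on an event containing mass $q\theta$ of rating $1$ and mass $(1-q)\theta$ of rating $k$, and let $Z=Y$ elsewhere. Then $H(Y\mid Z)=\beta$. Wherever $\star$ is ranked, its pairs with an intermediate rating $m$ cost at least $\theta\rho_m\min\{qw(1,m),(1-q)w(m,k)\}$. Sum over $m$ and optimize over $q$.

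For the upper bound, let $p$ be a law on $\mathcal Y$, and define

$$A_m(p)=\sum_lp_lw(l,m),\qquad B_m(p)=\sum_lp_lw(m,l),\qquad c(p)=\sum_m\rho_m\min\{A_m(p),B_m(p)\}.$$

These $A_m$ and $B_m$ are the costs of ranking an instance with rating law $p$ above and below one of rating $m$. The difference $D_m=A_m-B_m$ is nondecreasing in $m$, with $D_1\le0\le D_k$. The polytopes $P_j=\{p:D_j\le0\le D_{j+1}\}$, for $1\le j<k$, therefore cover the simplex. On $P_j$ the function $c$ is linear, and the score $j+\frac12$ attains all the minima in it.

We claim that $c(p)\le\kappa H(p)$. By concavity of $H$, it suffices to check the vertices of $P_j$. The linear form $D_{j+1}-D_j$ has nonnegative coefficients. So if both constraints are tight at $p$, the forms $D_j$ and $D_{j+1}$ coincide on the face spanned by the support of $p$. Every vertex is thus supported on at most two ratings.

A point mass has $c=0$. If $p$ has masses $q$ and $1-q$ at $l<l'$, then only the terms with $l<m<l'$ contribute to $c$. For these, $A_m\le qw(1,m)$ and $B_m\le(1-q)w(m,k)$. This proves the claim.

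Now let $H(Y\mid Z)\le\beta$, let $p_z$ be the law of $Y$ given $Z=z$, and put $\delta=\beta^{1/3}$. As in prediction with abstention [14], call $z$ *sure* if $p_z$ has an entry of at least $1-\delta$. Give a sure value its most likely rating as its score. Give any other value a score $j+\frac12$ with $p_z\in P_j$.

An unsure value has entropy at least $-\ln\max p_z\ge\delta$, so $\mathbf P(Z\text{ unsure})\le\beta/\delta$. A sure value has entropy at least $(1-\max p_z)\ln(1/\delta)$. So the probability of being sure and wrong is at most $\beta/\ln(1/\delta)$.

Two instances that are both sure and right incur no error. Pairs with one unsure member and one sure and right member contribute at most $\mathbf E\,c(p_Z)\le\kappa\beta$. Hence

$$R^*(Z)\le\kappa\beta+\frac{2\bar w\beta}{\ln(1/\delta)}+\frac{\bar w\beta^2}{\delta^2}=\kappa\beta+o(\beta).\qquad\square$$

For $\alpha=0$, the inequality $h(q)\ge2\ln2\cdot\min\{q,1-q\}$, which is tight at $q=\frac12$, gives

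$$\kappa=\frac{1-\rho_1-\rho_k}{2\gamma\ln2}.$$

For every $\alpha$, the sum defining $\kappa$ involves only the intermediate ratings. When there are none, we can compute the whole curve. Put $\phi(x,y)=(x+y)\,h(x/(x+y))$.

**Theorem 5.** *Let $k=2$, and let $\rho_+\ge\rho_-$ be the two class probabilities. For $0<\beta\le h(\rho_1)$, the value $\Phi_\infty(\beta)$ is the unique $r\in[0,\frac12]$ with $\phi(\rho_+,2\rho_-r)=\beta$. In particular, as $\beta\to0$,*

$$\Phi_\infty(\beta)\sim\frac{\beta}{2\rho_-\ln(1/\beta)}.$$

*Proof.* The function $\phi$ is symmetric, concave, homogeneous of degree one and zero on the axes. Off the axes it increases strictly in each variable.

Let one value of $Z$ contain the whole larger class and a fraction $2r$ of the smaller, and let a second value contain the rest. Then $R^*(Z)=r$ and $H(Y\mid Z)=\phi(\rho_+,2\rho_-r)$. It remains to show that every $Z$ satisfies

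$$H(Y\mid Z)\ge\phi(\rho_+,2\rho_-R^*(Z)).\tag9$$

Write $x_z=\mathbf P(Z=z,Y=1)$ and $y_z=\mathbf P(Z=z,Y=2)$, so that $H(Y\mid Z)=\sum_z\phi(x_z,y_z)$. Discard values with $x_zy_z=0$. If none remain, then $R^*(Z)=0$ and (9) holds. Otherwise merge values with equal ratios $y_z/x_z$, and sort by decreasing ratio. The steps $(x_z,-y_z)$ form a convex path from the vertical axis to the horizontal axis. The area $A$ below the path is $\gamma$ times the error of ranking by this ratio, so $A\ge\gamma R^*(Z)$.

If the path has an interior vertex, slide it parallel to the chord joining its neighbours. This preserves $A$. In each direction, stop when one of the two incident edges becomes collinear with the edge beyond it, or falls on an axis. Between the two stopping positions, the path is convex and $\sum\phi$ is a concave function of the displacement. At one stopping position, therefore, $\sum\phi$ is no larger than it was. There an edge can be merged or discarded, and neither intercept increases.

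Repeating this leaves a single step $(x,-y)$ with $xy=2A$, $\max\{x,y\}\le\rho_+$ and $\phi(x,y)\le H(Y\mid Z)$. By symmetry, suppose that $t=x/y\ge1$. Then

$$\frac d{ds}\phi(e^sx,e^{-s}y)\Big|_{s=0}=y\,\big[t\ln(1+1/t)-\ln(1+t)\big]\le0,$$

because the bracket vanishes at $t=1$ and has derivative $\ln(1+1/t)-2/(1+t)\le0$. So we may raise $x$ to $\rho_+$, keeping $xy$ fixed, without increasing $\phi$. This gives $\phi(x,y)\ge\phi(\rho_+,2A/\rho_+)$, and (9) follows from $\gamma=\rho_+\rho_-$.

The asymptotic formula follows from $\phi(\rho_+,y)\sim y\ln(1/y)$ as $y\to0$. $\square$

The algorithms of [13] return a member of the class. Our last result shows that this restriction has a price. Let $\operatorname{kl}(p_0\|p)$ be the relative entropy between Bernoulli laws.

**Theorem 6.** *Let $l\in\{1,k\}$, $a\in[1,\infty]$ and $0\le p_0<p<1$, with $\rho_l\operatorname{kl}(p_0\|p)<\beta$. Every sequence of algorithms with $f_S\in\mathcal C_M$ satisfies*

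$$\liminf_{M\to\infty}\sup_{\mathcal D}\Big\{\mathbf E\,R(f_S)-a\min_{f\in\mathcal C_M}R(f)\Big\}\ge\rho_lC_l\,(p-ap_0).$$

*Proof.* By symmetry, take $l=k$. Draw $Y\sim\boldsymbol\rho$ and set all coordinates equal to $Y$. If $Y=k$, reset each coordinate to zero independently with probability $p$. This defines $\mathcal D_0$. Under $\mathcal D_j$, reset coordinate $j$ with probability $p_0$ instead. Then $f_j$ has error $p_0\rho_kC_k$, and every other member of $\mathcal C_M$ has error $p\rho_kC_k$.

Choose $\beta'$ with $\rho_k\operatorname{kl}(p_0\|p)<\beta'<\beta$, and put $\Lambda=e^{\beta'M}$. If $L_j$ is the density of $\mathcal D_j^M$ with respect to $\mathcal D_0^M$, then

$$\mathbf P_j(f_S=f_j)\le\mathbf P_j(L_j>\Lambda)+\Lambda\,\mathbf P_0(f_S=f_j).$$

By the law of large numbers, the average over $j$ is at most $o(1)+\Lambda/N=o(1)$. So, under some $\mathcal D_j$, the algorithm misses $f_j$ with probability $1-o(1)$. $\square$

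Taking $a=\infty$ and $p_0=0$ gives a limiting error of at least $\rho_lC_l(1-e^{-\beta/\rho_l})$, which is asymptotic to $C_l\beta$ as $\beta\to0$. For $k=2$ and the smaller class, this exceeds the optimum by a factor asymptotic to $2\ln(1/\beta)$. For $k\ge3$, the inequality for $h$ used above gives $\kappa\le\max\{C_1,C_k\}/(2\ln2)$, so the limiting factor is at least $2\ln2>1$.

For $k=2$ and $a=1$, the choice $p_0=\frac12$ gives a lower bound asymptotic to $\sqrt{\beta/(2\rho_-)}$. This exceeds the optimum of Theorem 3 by the factor $\sqrt{3\rho_+}\ge\sqrt{3/2}$.

## 5 Conclusion

When the logarithm of the class size or of the rank-shatter coefficient is proportional to the sample size, the best limiting guarantee for $k$-partite ranking is the profile $\Phi_a$. For linear costs and small $\beta$, the guarantee (1) that follows from [13] can be improved exactly to the extent of replacing $\Sigma$ by $\Sigma^*$. With a perfect ranking function in the class, a third rating changes the order of the optimal error, and optimality for small $\beta$ requires leaving the class.

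Three questions remain. Our small-$\beta$ constants are obtained by letting $M\to\infty$ first, and we have not shown that they hold when $\ln|\mathcal F|$ grows much more slowly than $M$. We have not computed the analogue of $\Sigma^*$ for $k\ge3$ and $\alpha\ne1$. Finally, our algorithm enumerates the patterns of the class, and it would be useful to reach the same error efficiently for structured classes.
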